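# Beyond Hilbert Embeddings in Online Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boudart, Rudi and Gaillard (2024) showed that, when the loss factors through a Hilbert space, structured prediction keeps its i.i.d. rate under adaptively chosen contexts. We determine how far the Hilbert structure can be relaxed along the $L^p$ scale. Suppose that the label features are bounded in $L^q$ and the output features in the dual of $L^p$, with $2\le p\le q$. For i.i.d. contexts in dimension $d$, the regret is $\tilde O(\sqrt{dT})$ for every finite $p$. We prove that for adaptive contexts this rate is achievable if and only if $p\le 4q/(q+2)$. The algorithm of Boudart et al. achieves it only for $p=2$. We give an algorithm that covers the whole range and works with any bounded kernel. For Lipschitz losses on $[0,1]^D$, the minimax regret is $\tilde\Theta(d^{\max\{1/2,\,1-2/D\}}\sqrt T)$, so adaptivity has a polynomial price exactly when $D\ge5$.

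## 1 Introduction

In online structured prediction, a learner sees a context $x_t$, chooses an output $\hat z_t$ in a set $\mathcal Z$ that need not be a vector space, observes a label $y_t$, and pays $\Delta(\hat z_t,y_t)$. Write $\mathbb E_t$ for the expectation given everything that precedes $y_t$. The regret against the Bayes outputs is

$$R_T=\sum_{t=1}^T\Big(\mathbb E_t\Delta(\hat z_t,y_t)-\min_{z\in\mathcal Z}\mathbb E_t\Delta(z,y_t)\Big).$$

An implicit loss embedding (ILE) is a factorisation $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$ through a Hilbert space. Ciliberto et al. (2020) used it to analyse kernel least squares on i.i.d. data. Boudart et al. (2024) proved that an online version, *OSKAAR*, has the same rate up to a logarithm with no assumption on the contexts.

The Hilbert norm can be expensive. For a loss with $K$ outputs it may contribute a factor $\sqrt K$, although $\sqrt{\log K}$ suffices for i.i.d. contexts in finite dimension. We ask which weaker embeddings still make adaptive contexts harmless.

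Adaptive designs are known to inflate the error of linear and kernel regression at a single point (Khamaru et al., 2021; Lattimore, 2023; Hu and Simchi-Levi, 2026). Our question depends on how often such errors can recur. The closest result we know is due to Jin (2026). For linear bandits with $K\le d$ adaptively chosen actions, that work obtains the nearly optimal regret $\tilde O(K^{1/4}\sqrt{dT})$. The same fourth root appears in our special case of $K$ outputs, but the problems differ. Jin considers one shared parameter and bandit feedback, whereas we have one parameter per output and full information. Applied in dimension $Kd$, the bandit bound gives only $K^{3/4}\sqrt{dT}$ here. Work on surrogate regret, such as Sakaue et al. (2025), uses a different performance measure.

**Contributions.** We consider embeddings with $\varphi$ bounded in $L^q$ and $\psi$ bounded in the dual of $L^p$. The ILE is the case $p=q=2$. The critical exponent $p_\star$ lies halfway between $2$ and $q$:

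$$\frac1{p_\star}=\frac12\Big(\frac12+\frac1q\Big),\qquad\text{that is,}\quad p_\star=\frac{4q}{q+2}\quad(p_\star=4\text{ if }q=\infty).$$

We first give an algorithm, *AURORA*, that extends the well-specified guarantee of *OSKAAR* to every $p\le p_\star$, up to logarithms (Theorem 1). We then show that every learner loses a power of $d$ when $p>p_\star$ (Theorem 3), and that *OSKAAR* does so for every $p>2$ (Theorem 4). The table gives the exponent $a$ in the worst-case regret $d^a\sqrt T$, ignoring logarithms.

| Losses | Non-adaptive contexts | Adaptive, best learner | Adaptive, *OSKAAR* |
|---|---|---|---|
| $p\le p_\star$ | $1/2$ | $1/2$ | $\ge1-1/p$ |
| $p>p_\star$, $q<\infty$ | $1/2$ | $\ge1-p_\star/(2p)$ | $\ge1-1/p$ |
| $p>4$, $q=\infty$ | $1/2$ | $1-2/p$ | $\ge1-1/p$ |
| Lipschitz on $[0,1]^D$ | $1/2$ | $\max\{1/2,1-2/D\}$ | $\ge1-1/D$ |

**Paper outline.** Section 2 defines the model. Section 3 presents the algorithm and its regret bounds. Section 4 gives the lower bounds, and Section 5 treats Lipschitz losses. The proofs are in the appendix.

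## 2 Problem Setting and Background

**Loss embeddings.** Let $\nu$ be a probability measure with full support on a finite or countable set $\Omega$. Write $\|\cdot\|_p$ for the norm of $L^p(\nu)$ and $p'$ for the conjugate exponent, and let $\mathcal H=L^2(\nu)$. We assume throughout that $T\ge2$ and that minima over $\mathcal Z$ are attained.

**Definition 1 ($(p,q)$-Embedding).** Let $2\le p\le q\le\infty$ with $p<\infty$. A $(p,q)$-embedding of $\Delta$ is a factorisation

$$\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle=\int\psi(z)\varphi(y)\,d\nu,\qquad\|\varphi(y)\|_q\le1,\qquad c_p:=\sup_z\|\psi(z)\|_{p'}<\infty.$$

The constant $c_p$ is nonincreasing in $p$, and $c_2$ is the ILE constant $c_\Delta$. Here are two examples with $q=\infty$ and $\nu$ uniform.

- A loss with $K$ outputs and values in $[-1,1]$ has $c_p=K^{1/p}$, with $\varphi(y)=\Delta(\cdot,y)$.
- Precision at $k$ among $m$ labels has $c_p=(m/k)^{1/p}$, with $\varphi(y)$ the indicator of the relevant labels. The value $c_2=\sqrt{m/k}$ is the constant of Nowak-Vila et al. (2019).

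**Data.** Let $\phi:\mathcal X\to\mathcal F$ be the feature map of a kernel, with $\|\phi(x)\|\le\kappa$. Let $\mathcal G$ be the space of Hilbert–Schmidt operators from $\mathcal F$ to $\mathcal H$. Write $g(x)=g\phi(x)$, $\phi_t=\phi(x_t)$ and $\varphi_t=\varphi(y_t)$. We use the assumption under which Boudart et al. recover the i.i.d. rate:

$$\mathbb E_t\varphi_t=g^*(x_t)\quad\text{for all }t,\text{ for a fixed }g^*\in\mathcal G.\tag{1}$$

Thus $g^*(x)(\omega)=\langle\theta_\omega,\phi(x)\rangle$ and $\|g^*\|_{\mathcal G}^2=\int\|\theta_\omega\|^2d\nu$.

The context $x_t$ may depend on $g^*$ and on the past. We call the contexts *non-adaptive* if (1) still holds after conditioning on the whole sequence $x_1,\dots,x_T$, as it does for i.i.d. data.

For $\lambda>0$ and the Gram matrix $\mathbf K$ of the contexts, set

$$C_t=\lambda I+\sum_{s\le t}\phi_s\otimes\phi_s,\qquad h_t=\langle\phi_t,C_{t-1}^{-1}\phi_t\rangle,\qquad\bar h_t=\min\{h_t,1\}+\frac1T,$$

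$$\gamma=1+2\,\mathbb E\log\det(I+\mathbf K/\lambda)=1+2\,\mathbb E\sum_t\log(1+h_t)\ \ge\ \mathbb E\sum_t\bar h_t.$$

In a *linear environment*, $\mathcal X$ is the unit ball of $\mathbb R^d$, $\phi(x)=x$, and $\|\theta_\omega\|\le B$ for a known $B\ge\sqrt d$. Taking $\lambda=B^{-2}$ gives $\gamma\le1+2d\log(1+B^2T)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(BT)$ and constants depending on $p,q,D$.

**Existing results.** *OSKAAR* chooses the $z$ that minimises $\sum_{s<t}\langle\phi_s,C_t^{-1}\phi_t\rangle\Delta(z,y_s)$. Under (1), the analysis of Boudart et al. gives

$$\mathbb E R_T\le2c_2\sqrt{T(\gamma+\lambda\|g^*\|_{\mathcal G}^2)}.\tag{2}$$

They state it with the effective dimension, which bounds the log-determinant up to a logarithm (Jézéquel et al., 2019). They also write the comparator as $\arg\min_z\Delta(z,y_t)$. Their expectation argument needs a comparator chosen before $y_t$, since otherwise fair coin labels give linear regret. We therefore use the Bayes output.

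**Limitations of previous works.** Bound (2) involves $c_2$. For non-adaptive contexts, a standard computation allows any $c_p$.

**Proposition 1 (Non-Adaptive Contexts).** *In a linear environment with non-adaptive contexts, OSKAAR with $\lambda=B^{-2}$ satisfies $\mathbb ER_T\le6c_p\sqrt{p\gamma T}=\tilde O(c_p\sqrt{dT})$.*

## 3 An Algorithm for Adaptive Contexts

### 3.1 Introducing the Algorithm: *AURORA*

An environment can align $x_s$ with the noise in earlier labels, but not with the noise in later ones. We therefore approximate $\phi_s$ by a combination of subsequent contexts, and use their labels to audit candidate functions at $x_s$.

Let $J=\lceil\log_2T\rceil$ and $W=\{1,4,\dots,4^J\}$. For $w\in W$ and $s\le t$, start from $r^w_{s,s-1}=\phi_s$ and define

$$a^w_{s,t}=\frac{w}{1+wh_t}\langle\phi_t,C_{t-1}^{-1}r^w_{s,t-1}\rangle,\qquad r^w_{s,t}=r^w_{s,t-1}-a^w_{s,t}\phi_t.\tag{3}$$

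This recursion adapts the predictable decorrelation weights of Deshpande et al. (2018). A larger $w$ gives a faster but noisier audit.

First let $q<\infty$, and set $\rho^2=4q+64(p+3)\log T$. Let $P_t$ be the set of $g\in\mathcal G$ such that $\|g(x_s)\|_q\le1$ for all $s\le\min\{t+1,T\}$, and

$$\Big\|\sum_{u=s}^{v}a^w_{s,u}\big(\varphi_u-g(x_u)\big)\Big\|_q\le\rho\sqrt{wh_s}\qquad\text{for all }w\in W,\ 1\le s\le v\le t.\tag{4}$$

These sets are closed, convex and decreasing in $t$. Define

$$g_t=\arg\min_{g\in P_t}L_t(g),\qquad L_t(g)=\lambda\|g\|_{\mathcal G}^2+\sum_{s\le t}\|\varphi_s-g(x_s)\|_2^2,\tag{5}$$

with $g_t=0$ if $P_t$ is empty.

> **Algorithm 1: *AURORA* (AUdited Ridge for Online Regression with Adaptive contexts).** For $t=1,\dots,T$:
> 1. Receive $x_t$ and compute $g_{t-1}$ from (5).
> 2. Predict $\hat z_t\in\arg\min_z\langle\psi(z),g_{t-1}(x_t)\rangle$.
> 3. Observe $y_t$, update (3), and add the new constraints (4).

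For $q=\infty$, we estimate each coordinate $\omega$ separately. We use (5) with $\Omega$ replaced by the one-point probability space $\{\omega\}$ and $q$ replaced by $2$. All the $L^p$ norms are then absolute values, and $p$ only sets the confidence level.

### 3.2 Regret Bounds of *AURORA*

Let $e_t=g^*(x_t)-g_{t-1}(x_t)$, so that $\|e_t\|_q\le2$. The main lemma splits this error, at every scale $w$, into a part controlled in $L^q$ and a part controlled in $L^2$.

**Lemma 1 (Error Splitting).** *Let $q<\infty$, $p\ge2$ and $\tau=2(J+1)\rho$. The event $\mathcal E=\{g^*\in P_T\}$ has probability at least $1-T^{-p}$. On this event, for every $w\in W$, we can write $e_t=N_t^w+X_t^w$ with*

$$\|N_t^w\|_q\le\tau\sqrt{w\bar h_t},\qquad\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\|X_t^w\|_2^2\Big]\le\frac{8(J+2)^2}{w}\big(\gamma+\lambda\|g^*\|_{\mathcal G}^2\big).$$

*Moreover, $X_t^w=0$ for $w=4^J$.*

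The two norms scale as $\sqrt w$ and $1/\sqrt w$. These factors cancel in the space halfway between $L^2$ and $L^q$, which is $L^{p_\star}$.

**Theorem 1 (Regret Bound of *AURORA*).** *Assume (1) and $p\le p_\star$. For every bounded kernel and every $\lambda>0$,*

$$\mathbb ER_T\le C(q)\,c_p\,(\log T)^{9/4}\sqrt T\,\Big[\gamma\big(\gamma+\lambda\|g^*\|_{\mathcal G}^2\big)\Big]^{1/4},$$

*where $C(q)$ depends only on $q\in[2,\infty]$.*

For fixed $\kappa$ and $\|g^*\|_{\mathcal G}$, the choice $\lambda=\sqrt T$ gives $c_pT^{3/4}$ up to logarithms. In linear environments the bound is $\tilde O(c_p\sqrt{dT})$. Compared with (2), the constant drops from $\sqrt K$ to $K^{1/4}$ for $K$ outputs, and from $\sqrt{m/k}$ to $(m/k)^{1/4}$ for precision at $k$.

**Theorem 2 (Regret above the Threshold).** *Let $q=\infty$ and $p>4$. In a linear environment, AURORA with $\lambda=B^{-2}$ satisfies $\mathbb ER_T=\tilde O(c_p\,d^{1-2/p}\sqrt T)$.*

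**Computation time.** Let $\Omega$ be finite. By the representer theorem, (5) is a convex program with $(t+1)|\Omega|$ variables and $O(t^2\log T)$ constraints. For $q=\infty$, one solves $|\Omega|$ convex quadratic programs, which takes polynomial time. Unlike *OSKAAR*, the algorithm needs access to the embedding. For finite output sets and for Lipschitz losses, our embeddings use only values of $\Delta$.

## 4 Lower Bounds

Both lower bounds use the same loss. Let $\nu$ be uniform on $\{1,\dots,K\}$, let the labels range over the unit ball of $L^q(\nu)$, and set

$$\mathcal Z=\{1,\dots,K\}\times\{\pm1\},\qquad\Delta_K((i,\sigma),y)=\sigma y_i.$$

With $\varphi(y)=y$ and $\psi(i,\sigma)=\sigma K\mathbf 1_{\{i\}}$, we have $c_p=K^{1/p}$.

**Theorem 3 (Lower Bound for All Learners).** *Let $K\le d^2$, $T\ge2d^2$ and $\ell=\min\{d,\lfloor K^{1/2+1/q}\rfloor\}$. Suppose that $K=1$ or $\ell\ge2048\log(2K)$. For every learner, possibly randomised, there is a linear environment for $\Delta_K$ in which*

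$$\mathbb ER_T\ge\frac1{256}\sqrt{\ell dT}.$$

*The environment does not use the learner's predictions. For $K=1$ its contexts are non-adaptive.*

The environment treats the coordinates in turn. For each one, it shows the difference between the true parameter and a posterior sample, multiplied by a random sign. It moves on before the learner can identify the sign.

**Corollary 1 (The Threshold).** *Consider the minimax regret over linear environments, in the worst case over $(p,q)$-embeddings with $c_p\le1$, for $T\ge2d^2$.*

1. *If $p\le p_\star$, it is $\tilde\Theta(\sqrt{dT})$.*
2. *If $p>p_\star$, it is $\Omega(d^{1-p_\star/(2p)}\sqrt T)$, and this exponent exceeds $1/2$.*
3. *If $q=\infty$ and $p>4$, it is $\tilde\Theta(d^{1-2/p}\sqrt T)$.*

*Proof.* The upper bounds are Theorems 1 and 2. Theorem 3 with $K=1$ gives $\Omega(\sqrt{dT})$, which also covers bounded $d$. For large $d$, take $K=\lceil d^{p_\star/2}\rceil$. Then $\ell=d$, and we apply Theorem 3 to $K^{-1/p}\Delta_K$. ∎

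Since $p_\star<q$ whenever $q>2$, simply replacing the Hilbert space of the ILE by $L^p$ loses the i.i.d. rate for every $p>2$.

**Theorem 4 (Lower Bound for *OSKAAR*).** *Let $d\ge3$, $K=\lfloor d/3\rfloor+1$ and $T\ge2d^2$. There is a linear environment for $\Delta_K$, with labels in $[-1,1]^K$, in which OSKAAR has $\mathbb ER_T\ge c\,d\sqrt T$ for every $\lambda>0$. Here $c>0$ is an absolute constant.*

On this loss, (2) is tight for *OSKAAR* up to logarithms, while *AURORA* has regret $\tilde O(d^{3/4}\sqrt T)$. Dividing the loss by $K^{1/p}$ gives the exponent $1-1/p$ in the table.

**A consequence for scalar regression.** For one coordinate and $p=4$, inequality (10) in the appendix gives

$$\mathbb E\sum_t\bar h_t\Big|\frac{e_t}{\sqrt{\bar h_t}}\Big|^4\le C(\log T)^9\big(\gamma+\lambda\|g^*\|_{\mathcal G}^2\big).$$

The right-hand side is $\tilde O(d)$ in linear environments. No estimator has an $\tilde O(d)$ bound for a moment of order above four. Otherwise we could run it on each coordinate and, by the argument giving (11), contradict Corollary 1. By Theorem 4, ridge regression has no such bound above order two.

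**What remains open.** For finite $q$ and $p>p_\star$, we do not prove a matching upper bound. We have not optimised the logarithms, and our upper bounds require (1) to hold exactly.

## 5 Lipschitz Losses

Let $\mathcal Z=[0,1]^D$, and let $\Delta(\cdot,y)$ be $1$-Lipschitz for the sup norm. Here a linear environment means that $\mathbb E_t\Delta(z,y_t)=\langle\theta_z,x_t\rangle$ with $\|\theta_z\|\le B$. The following statement involves no embedding.

**Corollary 2 (Critical Output Dimension).** *For $T\ge2d^2$, the worst-case minimax regret over these losses is $\tilde\Theta(\sqrt{dT})$ for non-adaptive contexts, and*

$$\tilde\Theta\big(d^{\max\{1/2,\,1-2/D\}}\sqrt T\big)$$

*for adaptive contexts. For $d\ge3$, the worst-case regret of OSKAAR is $\Omega(d^{1-1/D}\sqrt T)$.*

In output dimensions three and four, the i.i.d. rate is therefore achievable, but *OSKAAR* misses it. From dimension five onwards, every learner misses it.

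## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- J. Bergh, J. Löfström (1976). *Interpolation Spaces: An Introduction*. Springer.
- P. Boudart, A. Rudi, P. Gaillard (2024). Structured prediction in online learning. arXiv:2406.12366.
- C. Ciliberto, L. Rosasco, A. Rudi (2020). A general framework for consistent structured prediction with implicit loss embeddings. *JMLR*.
- Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy (2018). Accurate inference for adaptive linear models. *ICML*.
- H. Hu, D. Simchi-Levi (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- R. Jézéquel, P. Gaillard, A. Rudi (2019). Efficient online learning with kernels for adversarial large scale problems. *NeurIPS*.
- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
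- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv preprint.
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- A. Nowak-Vila, F. Bach, A. Rudi (2019). Sharp analysis of learning with discrete losses. *AISTATS*.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- S. Sakaue, H. Bao, Y. Cao (2025). Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086.
- F. Zhdanov, Y. Kalnishkan (2013). An identity for kernel ridge regression. *Theoretical Computer Science*.

# APPENDIX

Write $\xi_t=\varphi_t-g^*(x_t)$. Then $\mathbb E_t\xi_t=0$, $\|\xi_t\|_q\le2$ and $\mathbb E_t\|\xi_t\|_2^2\le1$. For $g\in\mathcal G$, let $|g|_t=\|gC_t^{1/2}\|_{\mathcal G}$.

We use the standard smoothness inequality of $L^q$ for $2\le q<\infty$ (see Pinelis, 1994):

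$$\|f+f'\|_q^2\le\|f\|_q^2+2\langle\jmath(f),f'\rangle+q\|f'\|_q^2.\tag{6}$$

Here $\jmath(f)$ is the gradient of $\frac12\|\cdot\|_q^2$ at $f$, and $\|\jmath(f)\|_{q'}=\|f\|_q$.

## A Proof of Lemma 1: Error Splitting

We omit the superscript $w$ when it is fixed.

**Step 1: Two properties of the weights.** We show that, for every sequence of contexts,

$$\sum_{t\ge s}a_{s,t}^2\le\frac{wh_s}2,\qquad\qquad\sum_{s\le t}\|g\,r_{s,t}\|_2^2\le\frac{|g|_t^2}{w}\quad\text{for all }g\in\mathcal G.\tag{7}$$

Expanding (3) gives

$$\langle r_{s,t},C_{t-1}^{-1}r_{s,t}\rangle=\langle r_{s,t-1},C_{t-1}^{-1}r_{s,t-1}\rangle-a_{s,t}^2(2/w+h_t).$$

The first term on the right equals $h_s$ when $t=s$. Since $C_t^{-1}\preceq C_{t-1}^{-1}$, telescoping proves the first inequality.

For the second, by summing over the rows of $g$ it suffices to show that $\sum_{s\le t}\langle f,r_{s,t}\rangle^2\le\langle f,C_tf\rangle/w$ for all $f\in\mathcal F$. We use induction on $t$, the case $t=0$ being empty. Put

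$$\alpha=\frac{\langle f,\phi_t\rangle}{1+wh_t},\qquad f'=f-w\alpha C_{t-1}^{-1}\phi_t.$$

Then $\langle f,r_{s,t}\rangle=\langle f',r_{s,t-1}\rangle$ for $s\le t$, and $\langle f',\phi_t\rangle=\alpha$. By the induction hypothesis, the sum is at most $\langle f',C_{t-1}f'\rangle/w+\alpha^2$. This is enough, because

$$\langle f,C_tf\rangle\ge\langle f,C_{t-1}f\rangle=\langle f',C_{t-1}f'\rangle+2w\alpha^2+w^2\alpha^2h_t.$$

**Step 2: The true function passes the audits.** By Jensen's inequality, $\|g^*(x_s)\|_q\le1$. Fix $s$ and $w$, and condition on everything before $y_s$. If $h_s=0$, the constraints (4) are trivial. Otherwise set

$$M_v=\sum_{u=s}^va_{s,u}\xi_u,\qquad b^2=2wh_s,\qquad R=\rho\sqrt{wh_s},$$

so that $R^2=(2q+32(p+3)\log T)\,b^2$. By (6) and (7),

$$\|M_v\|_q^2\le\sum_{u=s}^v2a_{s,u}\langle\jmath(M_{u-1}),\xi_u\rangle+qb^2.$$

Stop the real martingale on the right at the first $v$ with $\|M_v\|_q>R$. Its increments are bounded by the predictable quantities $4R|a_{s,u}|$, whose squares sum to at most $4R^2b^2$. If stopping occurs, the martingale exceeds $R^2-qb^2\ge R^2/2$. Hoeffding's exponential supermartingale bounds the probability of this event by

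$$\exp\big(-R^2/(32b^2)\big)\le T^{-p-3}.$$

There are at most $T^3$ pairs $(s,w)$, so $\mathbb P(\mathcal E^c)\le T^{-p}$.

**Step 3: The estimates have small quadratic variation.** Set $g_{T+1}=g^*$. Let $\pi\subseteq\{0,\dots,T+1\}$ be a deterministic grid containing $0$, $T$ and $T+1$. Define $Q(\pi)=\sum|g_b-g_a|_a^2$, where the sum is over consecutive points $a<b$ of $\pi$. We claim that

$$\mathbb E[\mathbf 1_{\mathcal E}Q(\pi)]\le8\big(\gamma+\lambda\|g^*\|_{\mathcal G}^2\big).\tag{8}$$

On $\mathcal E$, we have $g_b\in P_a$, and $g_a$ minimises the quadratic $L_a$ over the convex set $P_a$. Hence

$$L_a(g_b)\ge L_a(g_a)+|g_b-g_a|_a^2.\tag{9}$$

For $b\le T$, it follows that

$$L_b(g_b)-L_a(g_a)\ge\tfrac12|g_b-g_a|_a^2+\min_{g\in\mathcal G}\Big\{\tfrac12|g-g_a|_a^2+\sum_{s=a+1}^b\|\varphi_s-g(x_s)\|_2^2\Big\}.$$

We evaluate this minimum by adding the squared losses one at a time, as in Zhdanov and Kalnishkan (2013). Let $m_s$ be the value at $x_s$ of the minimiser before loss $s$ is added. Completing the square shows that loss $s$ raises the minimum by $\|\varphi_s-m_s\|_2^2/(1+h_s')$, where

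$$h_s'=\Big\langle\phi_s,\Big(\tfrac12C_a+\sum_{a<u<s}\phi_u\otimes\phi_u\Big)^{-1}\phi_s\Big\rangle\le2h_s.$$

Let $\bar m_s$ be the projection of $m_s$ onto the unit ball of $\mathcal H$. It is at least as close to $\varphi_s$ as $m_s$ is. It is also defined outside $\mathcal E$, and it is determined before $y_s$.

Sum over the grid, using $L_0(g_0)=0$ and (9) for the last pair $(T,T+1)$. On $\mathcal E$, this gives

$$\tfrac12Q(\pi)\le\lambda\|g^*\|_{\mathcal G}^2+\sum_sZ_s,\qquad Z_s=\|\xi_s\|_2^2-\frac{\|\varphi_s-\bar m_s\|_2^2}{1+2h_s}.$$

We always have $Z_s\ge-4$. Since the conditional mean minimises the expected squared error,

$$\mathbb E_sZ_s\le\frac{2h_s}{1+2h_s}\le2\log(1+h_s).$$

Therefore $\mathbb E[\mathbf 1_{\mathcal E}\sum_sZ_s]\le\gamma-1+4T\,\mathbb P(\mathcal E^c)\le\gamma+3$. As $\gamma\ge1$, this proves (8).

**Step 4: Chaining over time.** By (3), $\sum_{u=s}^ta_{s,u}\phi_u=\phi_s-r_{s,t}$. Subtracting two instances of (4) gives

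$$\|(g-g')(\phi_s-r_{s,t})\|_q\le2\rho\sqrt{wh_s}\qquad\text{for }g,g'\in P_t,\ s\le t.$$

We apply this along a dyadic decomposition of the kind used in the Rademacher–Menshov inequality. Let

$$b_i(s)=\min\{T,2^i\lceil s/2^i\rceil\}\quad(0\le i\le J),\qquad b_{J+1}(s)=T+1.$$

Since $b_0(s)=s$,

$$e_s=(g_s-g_{s-1})\phi_s+\sum_{i=0}^J\big(g_{b_{i+1}(s)}-g_{b_i(s)}\big)\phi_s.$$

If $w\bar h_s\ge1$, take $X_s=0$ and $N_s=e_s$. Then $\|N_s\|_q\le2\le\tau\sqrt{w\bar h_s}$. This case always occurs for $w=4^J$.

Otherwise $h_s\le\bar h_s<1/w$, and we take

$$X_s=(g_s-g_{s-1})\phi_s+\sum_{i=0}^J\big(g_{b_{i+1}(s)}-g_{b_i(s)}\big)r_{s,b_i(s)},\qquad N_s=e_s-X_s.$$

On $\mathcal E$, both functions in the $i$-th difference belong to $P_{b_i(s)}$. Hence $\|N_s\|_q\le2(J+1)\rho\sqrt{wh_s}$, as required.

It remains to bound $X_s$. Let $\pi_i$ consist of $0$, $T+1$ and all values of $b_i$. The first term of $X_s$ has squared norm at most $h_s|g_s-g_{s-1}|_{s-1}^2$. These squared norms sum to at most $Q(\pi_0)/w$.

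For the $i$-th term, group the rounds by the value $a=b_i(s)$. The point $b_{i+1}(s)$ is either $a$ or the successor $b$ of $a$ in $\pi_i$. By (7), the group contributes at most $|g_b-g_a|_a^2/w$. The Cauchy–Schwarz inequality now gives

$$\sum_s\|X_s\|_2^2\le\frac{J+2}{w}\Big(Q(\pi_0)+\sum_{i=0}^JQ(\pi_i)\Big).$$

Applying (8) completes the proof. ∎

## B Proofs of Theorems 1 and 2 and Proposition 1: Upper Bounds

**Proof of Theorem 1.**

**Step 1: A common measure.** If $q<\infty$, set $\mathcal E_\omega=\mathcal E$ for every $\omega$. If $q=\infty$, apply Lemma 1 to each coordinate, and call its event $\mathcal E_\omega$. Define a measure $\mu$ of total mass at most one by

$$\int F\,d\mu=\frac1\gamma\,\mathbb E\sum_t\bar h_t\sum_\omega\nu(\omega)\mathbf 1_{\mathcal E_\omega}F_t(\omega).$$

Let $\eta$, $\tilde N^w$ and $\tilde X^w$ denote $e_t$, $N_t^w$ and $X_t^w$ divided by $\sqrt{\bar h_t}$. In both cases, Lemma 1 gives

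$$\|\tilde N^w\|_{L^q(\mu)}\le\tau\sqrt w,\qquad\|\tilde X^w\|_{L^2(\mu)}\le\frac\chi{\sqrt w},\qquad\chi^2=8(J+2)^2\Big(1+\frac{\lambda\|g^*\|_{\mathcal G}^2}\gamma\Big).$$

For $q=\infty$, the second bound follows by averaging the scalar bounds over $\omega$.

**Step 2: Interpolation.** We use the telescoping argument of real interpolation (Bergh and Löfström, 1976). Since $\tilde N^{4^J}=\eta$,

$$\eta=\tilde N^1+\sum_{w\in W,\ w<4^J}\big(\tilde N^{4w}-\tilde N^w\big).$$

Each difference has $L^q(\mu)$ norm at most $3\tau\sqrt w$. It also equals $\tilde X^w-\tilde X^{4w}$, so its $L^2(\mu)$ norm is at most $3\chi/(2\sqrt w)$. By Hölder's inequality, its $L^{p_\star}(\mu)$ norm is at most the geometric mean of these two bounds. Thus

$$\|\eta\|_{L^{p_\star}(\mu)}\le\tau+3J\sqrt{\tau\chi}\le C(p,q)(\log T)^{9/4}\Big(1+\frac{\lambda\|g^*\|_{\mathcal G}^2}\gamma\Big)^{1/4}.\tag{10}$$

**Step 3: Comparison.** Let $z_t^*$ be a Bayes output. By the choice of $\hat z_t$, the regret in round $t$ is at most

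$$\langle\psi(\hat z_t)-\psi(z_t^*),e_t\rangle\le2c_p\|e_t\|_p.$$

The part of $e_t$ on which $\mathcal E_\omega$ fails has expected $p$-th power norm at most $2^pT^{-p}$, hence expected norm at most $2/T$. For the remaining part, apply Cauchy–Schwarz over the rounds and then Hölder's inequality. We obtain

$$\mathbb ER_T\le2c_p\Big(\sqrt{T\gamma}\,\|\eta\|_{L^p(\mu)}+2\Big).\tag{11}$$

For $p\le p_\star\le4$, combining (10) and (11) proves the theorem. ∎

**Proof of Theorem 2.** Let $\tilde\theta_{\omega,t}$ be the ordinary ridge estimate of $\theta_\omega$. The noise in each coordinate is conditionally $1$-sub-Gaussian. By Abbasi-Yadkori et al. (2011, Theorem 2), with probability at least $1-\delta$, for all $t$,

$$|\tilde\theta_{\omega,t}-\theta_\omega|_t\le\sqrt{\log\det(C_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda B.$$

Take $\delta=T^{-p}$, so that the right-hand side is at most a number $M=\tilde O(\sqrt d)$. Intersect $\mathcal E_\omega$ with this event. Inequality (10) still holds, and the additive $2$ in (11) becomes at most $4$.

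Our estimate is the projection of $\tilde\theta_{\omega,t}$, in the norm $|\cdot|_t$, onto a closed convex set containing $\theta_\omega$. It therefore satisfies the same bound. Hence $|e_t(\omega)|\le\min\{2,M\sqrt{h_t}\}$, and $\|\eta\|_{L^\infty(\mu)}\le\max\{2,M\}$. By (10),

$$\|\eta\|_{L^p(\mu)}\le\|\eta\|_{L^4(\mu)}^{4/p}\|\eta\|_{L^\infty(\mu)}^{1-4/p}=\tilde O(d^{1/2-2/p}).$$

Substituting into (11) gives the result. ∎

**Proof of Proposition 1.** Condition on all the contexts. Since $C_t^{-1}x_t=C_{t-1}^{-1}x_t/(1+h_t)$, *OSKAAR* makes the same choice with the weights $\beta_s=\langle x_s,C_{t-1}^{-1}x_t\rangle$. These satisfy $\sum_{s<t}\beta_s^2\le h_t$, and

$$\sum_{s<t}\beta_s\varphi_s-g^*(x_t)=\sum_{s<t}\beta_s\xi_s-\lambda g^*C_{t-1}^{-1}x_t.$$

By (6) with exponent $p$, the first term has expected $L^p$ norm at most $2\sqrt{ph_t}$. Every coordinate of the second is at most $B\sqrt{\lambda h_t}=\sqrt{h_t}$ in absolute value. The regret of a round never exceeds $2c_p$, so its expectation is at most $6c_p\sqrt{p\bar h_t}$. Sum over $t$ and apply Cauchy–Schwarz. ∎

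## C Proof of Theorem 3: Lower Bound for All Learners

**Step 1: Construction.** Set

$$b=\lfloor d/\ell\rfloor,\qquad n=\lfloor T/(bK)\rfloor,\qquad\varepsilon=\frac{\ell}{2\sqrt{Kn}},\qquad A=K^{1/q}.$$

Since $\ell\ge\sqrt K/2$, we have $bK\le2d\sqrt K\le T$. Hence $n\ge1$ and $Kn\ge T/(2b)\ge\ell^2$, so $\varepsilon\le1/2$.

We play $b$ independent copies of the following game in succession, on orthogonal $\ell$-dimensional subspaces. Any remaining rounds have zero context and zero label.

Draw $U_1,\dots,U_K$ independently and uniformly from $\{\pm1\}^\ell$, and set $\theta_j=\varepsilon U_j/(2\sqrt\ell)$. Across all copies, each parameter has norm at most $\sqrt d$. The game has $K$ epochs of $n$ rounds. In epoch $i$ the context is $V_i/\sqrt\ell$, where $V_i$ is generated as follows.

Let $O_i$ consist of the earlier contexts and the $i$-th coordinates of the earlier labels. Using fresh randomness, draw $U_i'$ from the conditional law of $U_i$ given $O_i$, and draw a fair sign $S_i$. Set

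$$V_i=S_i(U_i-U_i')/2\in\{0,\pm1\}^\ell.$$

In epoch $i$, the label coordinates are drawn independently with means

$$m_{ij}=\frac{\varepsilon}{2\ell}\langle U_j,V_i\rangle.$$

Coordinate $i$ takes values $\pm A/2$, and the others take values $\pm1/2$. These laws exist because $|m_{ij}|\le\varepsilon/2$. Every label satisfies $\|y\|_q\le1/2+AK^{-1/q}/2=1$.

For each fixed value of $(U_j)$, this is a linear environment. It therefore suffices to bound the average regret. When $K=1$, the contexts do not depend on any labels.

**Step 2: Independence.** Give each index $j$ an independent random seed. This seed generates $U_j$, $S_j$, the draw of $U_j'$, and the noise in label coordinate $j$. By induction, $V_1,\dots,V_{i-1}$ depend only on seeds with index below $i$. In particular, they are independent of $U_i$.

Let $\mathcal B_i$ consist of all contexts and labels before epoch $i$, together with $(U_j)_{j\ne i}$. Apart from the $i$-th label coordinates, these variables depend only on seeds other than $i$. The $i$-th label coordinates depend on those seeds only through the contexts. Hence $U_i$ has the same conditional law given $\mathcal B_i$ as given $O_i$. It follows that $U_i$ and $U_i'$ are i.i.d. given $\mathcal B_i$. This has two consequences.

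First, $U_i-U_i'$ is symmetric given $\mathcal B_i$, so $S_i$ is independent of $(\mathcal B_i,V_i)$. Moreover,

$$m_{ii}=S_i\delta_i,\qquad\text{where }\delta_i=\frac{\varepsilon\|V_i\|^2}{2\ell}.$$

Second, for $j\ne i$, both $\langle U_j,U_i\rangle$ and $\langle U_j,U_i'\rangle$ are distributed as sums of $\ell$ independent fair signs. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_{j\ne i}|m_{ij}|\le\varepsilon\sqrt{\frac{\log(2K)}{2\ell}}\le\frac\varepsilon{64}.\tag{12}$$

For $K=1$, this maximum is taken to be zero.

**Step 3: The gap $\delta_i$ is large.** The Kullback–Leibler divergence of a sign with mean $u$ from a fair sign lies between $u^2/2$ and $u^2$. Condition on the earlier contexts, which are independent of $U_i$, and compare the $i$-th label coordinates with fair signs. The mutual information satisfies

$$I(U_i;O_i)\le n\sum_{j<i}\mathbb E(2m_{ji})^2\le\frac{Kn\varepsilon^2}{\ell}=\frac\ell4.$$

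Let $u_k=\mathbb E[U_{ik}\mid O_i]$. The entries of $U_i$ are independent, so

$$\tfrac12\sum_k\mathbb Eu_k^2\le\sum_kI(U_{ik};O_i)\le I(U_i;O_i)\le\frac\ell4.$$

Consequently $\mathbb E\|V_i\|^2=\frac12\sum_k(1-\mathbb Eu_k^2)\ge\ell/4$, and $\mathbb E\delta_i\ge\varepsilon/8$.

**Step 4: Its sign stays hidden.** Reveal $(\mathcal B_i,V_i)$ to the learner. Within epoch $i$, only label coordinate $i$ then carries information about $S_i$. Under either sign, its law over the epoch has divergence at most

$$\frac{n\varepsilon^2}{A^2}=\frac{\ell^2}{4KA^2}\le\frac14$$

from the fair law. By Pinsker's inequality and the triangle inequality, the two laws are within total variation distance $2\sqrt{1/8}<3/4$.

Suppose that the learner predicts $(\hat\imath,\hat\sigma)$ in a round of this epoch. Then

$$\mathbb E\big[S_i\hat\sigma\mathbf 1_{\{\hat\imath=i\}}\mid\mathcal B_i,V_i\big]\ge-\tfrac34.$$

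By (12), its expected loss is at least $-\frac34\mathbb E\delta_i-\varepsilon/64$. The Bayes loss is at most $-\delta_i$. Each round therefore contributes expected regret at least $\varepsilon/32-\varepsilon/64=\varepsilon/64$.

Summing over the rounds and using $b\ge d/(2\ell)$ gives

$$\mathbb ER_T\ge\frac{bKn\varepsilon}{64}=\frac{b\ell\sqrt{Kn}}{128}\ge\frac{\ell\sqrt{bT/2}}{128}\ge\frac{\sqrt{\ell dT}}{256}.\qquad∎$$

## D Proof of Theorem 4: Lower Bound for *OSKAAR*

**Step 1: Construction.** Let $m=K-1$, $n=\lfloor T/(4m)\rfloor\ge m$ and $\varepsilon=\frac14\sqrt{m/n}$. Choose orthonormal vectors $u_1,\dots,u_{2m},f_1,\dots,f_m$ in $\mathbb R^d$.

Label coordinates $1,\dots,m$ are independent fair signs, so their parameters are zero. Coordinate $K$ is noiseless, with $\theta_K=\varepsilon\sum_if_i$.

First show each of the $3m$ vectors $n$ times. For $i\le m$, let $S_i=\sum_sy_{s,i}x_s$, where the sum is over the rounds showing a vector $u_k$. Successively choose unit vectors $v_i\in\operatorname{span}(u_k)$, orthogonal to $v_1,\dots,v_{i-1}$, that maximise $\langle S_i,v_i\rangle$.

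Then, for $i=1,\dots,m$, show $x^{(i)}=(v_i+f_i)/\sqrt2$ for $n$ rounds. Fill any remaining rounds with zeros.

**Step 2: The scores.** The vectors $x^{(i)}$ are orthonormal, so in the second phase each is an eigenvector of $C_t$. For every $\lambda$, *OSKAAR* therefore chooses a coordinate $j$ that maximises $|Z_j|$, where

$$Z_j=\sum_{s<t}\langle x_s,x^{(i)}\rangle y_{s,j}.$$

We have $0\le Z_K\le\sqrt2\,n\varepsilon$. Also, $Z_i$ equals $\langle S_i,v_i\rangle/\sqrt2$ plus an independent symmetric variable.

Now $\langle S_i,v_i\rangle=\|\Pi S_i\|$, where $\Pi$ is an orthogonal projection of rank at least $m$ within $\operatorname{span}(u_k)$, independent of $S_i$. Conditionally on $\Pi$, the vector $\Pi S_i$ is a Rademacher sum, so

$$\mathbb E\|\Pi S_i\|^2\ge nm,\qquad\mathbb E\|\Pi S_i\|^4\le3\big(\mathbb E\|\Pi S_i\|^2\big)^2.$$

By the Paley–Zygmund inequality, $\|\Pi S_i\|>\frac12\sqrt{nm}=2n\varepsilon$ with probability at least $3/16$. Hence $Z_i>Z_K$ with probability at least $3/32$.

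On this event *OSKAAR* chooses a coordinate with mean zero, while the Bayes loss is $-\varepsilon/\sqrt2$. Thus

$$\mathbb ER_T\ge\frac3{32}\cdot\frac{mn\varepsilon}{\sqrt2}=\frac{3m\sqrt{mn}}{128\sqrt2}.$$

The bounds $m\ge d/5$ and $mn\ge T/8$ complete the proof. ∎

## E Proof of Corollary 2: Lipschitz Losses

**Upper bounds.** Let $\Omega$ consist of the dyadic cubes of levels $1,\dots,J$. For a cube $Q$ of level $j$, let $z_Q$ be its centre and $Q^+$ its parent. Let $Q_1(z)\supset\dots\supset Q_J(z)$ be nested cubes containing $z$. Define

$$\nu(Q)=\frac{2^{-jD}}J,\qquad\varphi(y)(Q)=2^j\big(\Delta(z_Q,y)-\Delta(z_{Q^+},y)\big),\qquad\psi(z)=\sum_{j=1}^J\frac{2^{-j}\mathbf 1_{\{Q_j(z)\}}}{\nu(Q_j(z))}.$$

Then $\|\varphi(y)\|_\infty\le1$, and (1) holds with parameter norms at most $4TB$. For $p=\max\{4,D\}$,

$$c_p\le\sum_{j=1}^J2^{-j}\big(J2^{jD}\big)^{1/p}\le J^2.$$

By telescoping, $\langle\psi(z),\varphi(y)\rangle$ is within $1/T$ of $\Delta(z,y)-\Delta(z_{[0,1]^D},y)$. The subtracted term does not depend on $z$, so the regrets for the two losses differ by at most $2$. Proposition 1 and Theorems 1 and 2 give the upper bounds.

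**Lower bounds.** Take $q=\infty$ and $\delta=1/(2\lceil(2K)^{1/D}\rceil)$. The cube $[0,1]^D$ contains $2K$ sup-norm balls of radius $\delta$ with disjoint interiors. Call their centres $z_{i,\sigma}$, and define

$$\Delta(z,y)=\sum_{i,\sigma}\sigma y_i\,\big(\delta-\|z-z_{i,\sigma}\|_\infty\big)_+.$$

This loss is $1$-Lipschitz in $z$, and it equals $\delta\Delta_K$ at the centres. The loss of any other output is a convex combination of the losses at two centres $z_{i,1}$ and $z_{i,-1}$. Any learner for $\Delta$ thus yields a randomised learner for $\delta\Delta_K$ with the same expected regret.

Theorem 3 with $K=1$ gives $\Omega(\sqrt{dT})$ for non-adaptive contexts, and this also covers bounded $d$. For large $d$, taking $K=d^2$ gives $\Omega(d^{1-2/D}\sqrt T)$.

Finally, on the event used in Appendix D, *OSKAAR* chooses a centre $z_{j,\sigma}$ with $j\ne K$. Theorem 4 therefore transfers with a factor $\delta\asymp d^{-1/D}$, giving $\Omega(d^{1-1/D}\sqrt T)$. ∎
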